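\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\Clin}{\C^{\mathrm{lin}}}
\newcommand{\Cblk}{\C^{\mathrm{blk}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ein}{e_{\mathrm{in}}}
\newcommand{\eout}{e_{\mathrm{out}}}
\newcommand{\conv}{\operatorname{conv}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Pure Nash Equilibria in Resource Graph Games\\ with Restricted Strategy Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a resource graph game, players choose subsets of resources, and the cost of a resource may depend on the loads of other resources. Harks, Klimm, and Matuschke determined the composition-closed sets of cost functions that guarantee a pure Nash equilibrium for \emph{arbitrary} strategy sets: distinct resources must interact linearly and symmetrically. We extend this characterization to restricted strategy sets, including matroids and strategies of bounded size. Our results concern sets of cost functions that are closed under composition and also under rescaling, that is, under positive multiples and the addition of constants.
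\begin{enumerate}
\item For unweighted players on matroids, exactly two such sets are maximal for the existence of equilibria. One is the set found by Harks et al. In the other, the resources are partitioned into blocks, and costs are regular functions of the total load of a block. We prove the same dichotomy for every bound $k\geq 2$ on the rank. As soon as one further strategy set is allowed that is not a generalized matroid, only the first alternative remains.
\item For weighted players and continuous cost functions, at least one of which is non-separable, equilibria are guaranteed on partition matroids of rank at most two if and only if all costs are affine with a symmetric matrix.
\item For unweighted singleton games and cost functions that are not all non-decreasing, equilibria are guaranteed if and only if all discrete Jacobians are symmetric.
\end{enumerate}
\end{abstract}

\section{Introduction}

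Shared resources often affect each other. Virtual machines compete for the same host, radio channels interfere, and traffic on one road delays the roads that cross it. The \emph{resource graph games} of Jiang et al.~\cite{JCL17} capture such effects. Each player $i$ selects a vector $\vec x_i$ from a strategy set $X_i\subseteq\{0,1\}^m$ and pays
\[
\pi_i(x)=\sum_{r=1}^m x_{i,r}\,c_r(\vec x),\qquad\text{where }\vec x=\sum_{j}\vec x_j .
\]
Harks, Klimm, and Matuschke~\cite{HKM21} asked which cost functions $\vec c$ guarantee a pure Nash equilibrium. They considered sets of cost functions that are closed under composition, i.e., under placing independent systems of resources side by side. They proved that such a set guarantees an equilibrium if and only if all its members have the form
\begin{equation}\label{eq:lin}
c_r(\vec x)=f_r(x_r)+(\vec A\vec x)_r\qquad\text{with arbitrary $f_r$ and symmetric $\vec A$.}
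\end{equation}

This theorem quantifies over all strategy sets, and its counterexamples make players choose between two disjoint bundles of resources. Many applications have no such bundles. A player may need any $k$ out of a set of machines, or a spanning tree of a network, so that its strategies are the bases of a matroid. For these games, \eqref{eq:lin} is not the whole answer.

\begin{example}[Machines on a common host]\label{ex:host}
Let two machines have the costs $c_1(\vec x)=c_2(\vec x)=(x_1+x_2)^2$, which are not of the form~\eqref{eq:lin}. A matroid game on any number of such hosts has a pure Nash equilibrium, because merging the machines of each host gives a polymatroid game in the sense of Harks, Klimm, and Peis~\cite{HKP18}.
\end{example}

\begin{example}[Machines with local delays]\label{ex:local}
Now let $c_r(\vec x)=(x_1+x_2)^2+x_r$ for $r\in\{1,2\}$. These costs are increasing and convex, and their Jacobian is symmetric. Nevertheless, our results imply that suitably rescaled copies of this host admit a matroid game without a pure Nash equilibrium in which no player uses more than two machines.
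\end{example}

We determine the boundary between these two examples.

\subsection{Our results}

We call a set $\C$ of cost functions \emph{admissible} if it is closed under composition and under the rescalings $\vec c\mapsto\lambda\vec c+\vec b$ with $\lambda>0$. A rescaling changes the unit of cost and puts a fixed toll or subsidy on each resource. We call $\C$ \emph{consistent} for a class of games if all games in the class with costs from $\C$ have a pure Nash equilibrium.

\begin{enumerate}
\item Our main result, Theorem~\ref{thm:main}, characterizes costs and strategy sets jointly. Let $2\le k\le\infty$. Consider any family of strategy sets that is closed under renaming resources, uses at most $k$ resources per strategy, and includes the partition matroids with at most $k$ parts of size at most two. An admissible set $\C$ is consistent for the unweighted games on this family in exactly two cases. In the first, all functions in $\C$ have the form~\eqref{eq:lin}. In the second, all strategy sets are generalized matroids, and all functions in $\C$ have the form
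\[
c_r(\vec x)=f_B\Bigl(\sum_{s\in B}x_s\Bigr)+b_r\qquad\text{for }r\in B,
\]
where the blocks $B$ partition the resources and the $f_B$ satisfy an explicit regularity condition that depends on $k$.

In particular, there are exactly two maximal admissible consistent sets for matroid games. Moreover, for admissible sets, \eqref{eq:lin} is already necessary for consistency in games with at most two resources per strategy.

\item Theorem~\ref{thm:weighted} shows that blocks give nothing new for weighted players. An admissible set of continuous functions that contains a non-separable function is consistent for partition matroids of rank at most two only if all its members are affine with a symmetric matrix. By~\cite{HKM21}, it is then consistent for all strategy sets.

\item Theorem~\ref{thm:singleton} concerns unweighted singleton games, also known as action graph games. An admissible set whose members are not all non-decreasing is consistent for these games if and only if all its members have a symmetric discrete Jacobian. Hence the bound $k\ge2$ in Theorem~\ref{thm:main} is sharp.
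\end{enumerate}

Closure under rescaling is not assumed in~\cite{HKM21}. Example~\ref{ex:rescaling} shows that it cannot be omitted for matroids. We do not classify the sets of non-decreasing functions for singleton games, or the sets of separable functions for weighted matroid games.

The main work lies in proving necessity. We show that a function not of the form~\eqref{eq:lin} either destroys equilibria directly or gives two players, one of whom affects the other more than it is affected in return. A chain of such pairs turns an arbitrarily weak incentive into an arbitrarily strong one. With this chain, we turn any complementarity between resources into a game without an equilibrium. The absence of complementarities gives three families of local inequalities, from which we recover the blocks.

\subsection{Related work}

For separable costs, Rosenthal~\cite{Ros73} proves that unweighted games have pure Nash equilibria, and Harks and Klimm~\cite{HK12} characterize the consistent sets of continuous functions for weighted games. Milchtaich~\cite{Mil96} obtains equilibria in singleton games with player-specific non-decreasing costs. Ackermann et al.~\cite{ARV09} extend this to matroids and show that the matroid property is maximal. Harks, Klimm, and Peis~\cite{HKP18} prove both statements for integral polymatroids with regular costs. Our regularity condition is theirs, and the existence result for block costs is a mild extension of their theorem. Our contribution is the converse among all non-separable costs. Feldotto et al.~\cite{FLS17} and Takazawa~\cite{Tak24} study matroid games with non-additive aggregation of costs, but there the cost of a resource depends only on its own users.

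Non-separable costs with a symmetric Jacobian go back to the non-atomic traffic model of Dafermos~\cite{Daf71}. Atomic singleton models include local effect games~\cite{LT03} and action graph games~\cite{JLB11}. The work closest to ours is~\cite{HKM21}, from which we take the use of disjoint copies and dummy players. Its 2020 preprint also gives a sufficient condition for matroid games with player-specific costs, but no necessary one.

Our comparison of the mutual effects of two players is the four-cycle test of Monderer and Shapley~\cite{MS96}. Deriving non-existence from a complementarity is in the spirit of~\cite{ARV09} and of the maximal domain theorem of Gul and Stacchetti~\cite{GS99}. Our existence proof rounds a fixed point by discrete convexity, as Danilov et al.~\cite{DKM01} do for markets with indivisible goods.

\section{Preliminaries}

We write $\N=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$, identify a set $S\subseteq[m]$ with its indicator vector $\vec 1_S$, and put $x(S)=\sum_{r\in S}x_r$. An unweighted game consists of players $i\in[n]$, non-empty strategy sets $X_i\subseteq\{0,1\}^m$, and a cost function $\vec c:\Z^m_{\ge0}\to\R^m$. An \emph{equilibrium} always means a pure Nash equilibrium, i.e., a strategy profile in which no player can lower its private cost $\pi_i$ by deviating alone. Nobody pays $c_r(\vec x)$ when $x_r=0$, so all formulas for $c_r(\vec x)$ in the unweighted setting are required only for $x_r>0$.

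\paragraph{Cost functions.}
The composition of $\vec c$ and $\vec c'$ is $(\vec c\oplus\vec c')(\vec x,\vec x')=(\vec c(\vec x),\vec c'(\vec x'))$. A non-empty set $\C$ is \emph{admissible} if $\vec c\oplus\vec c'\in\C$ and $\lambda\vec c+\vec b\in\C$ for all $\vec c,\vec c'\in\C$, all $\lambda>0$, and all real vectors $\vec b$ of the appropriate dimension. We denote the set of all functions of the form~\eqref{eq:lin} by $\Clin$.

\begin{definition}
Let $k\in\N\cup\{\infty\}$. A cost function $\vec c$ is a \emph{$k$-regular block function} if there are a partition $\B$ of $[m]$, functions $f_B:\N\to\R$, and $\vec b\in\R^m$ such that $c_r(\vec x)=f_B(x(B))+b_r$ for all $r\in B\in\B$, and
\[
\mu_B(j,\ell):=jf_B(\ell)-(j-1)f_B(\ell-1)
\]
is non-decreasing in $\ell\ge j$ for every $B\in\B$ and $1\le j\le\min\{k,|B|\}$. Here $\mu_B(1,\ell)=f_B(\ell)$. We denote the set of these functions by $\Cblk_k$.
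\end{definition}

Regularity forces $f_B$ to be non-decreasing. It requires nothing more if $|B|=1$, and it holds whenever $f_B$ is non-decreasing and convex. Both $\Clin$ and $\Cblk_k$ are admissible, and neither contains the other.

\paragraph{Strategy sets.}
A \emph{domain} $\F$ is a family of strategy sets that is closed under injective renaming of the resources they use. A set $\C$ is \emph{$\F$-consistent} if every game with a cost function from $\C$ and all strategy sets in $\F$ has an equilibrium. The domain $\Par_k$ consists of the strategy sets in which a player picks exactly one resource from each of at most $k$ disjoint parts of size one or two. These are base families of partition matroids. A \emph{$k$-domain} is a domain that contains $\Par_k$ and in which every strategy has at most $k$ resources. Examples are the base families of all matroids of rank at most $k$, and the family of all strategy sets with this size bound.

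A strategy set $X$ is a \emph{generalized matroid} if every edge of $\conv X$ is parallel to a vector $\vec 1_r$ or $\vec 1_r-\vec 1_s$. The bases of a matroid form a generalized matroid, and so do its independent sets.

We use the following standard facts on M$^\natural$-convex sets and functions with finite effective domain, and nothing else about these notions. For (F1), see Fujishige~\cite[Section~17]{Fuj05}. For the others, see Murota~\cite[Chapters~4, 6, and~9]{Mur03}.
\begin{itemize}
\item[(F1)] The function that is $0$ on a generalized matroid and $+\infty$ elsewhere is M$^\natural$-convex.
\item[(F2)] Adding a separable convex function preserves M$^\natural$-convexity. If $\omega$ is M$^\natural$-convex and $\B$ partitions its coordinates, then $\vec d\mapsto\min\{\omega(\vec y):y(B)=d_B\text{ for all }B\in\B\}$ is M$^\natural$-convex.
\item[(F3)] The minimizers of an M$^\natural$-convex function form an M$^\natural$-convex set, and Minkowski sums of M$^\natural$-convex sets are M$^\natural$-convex.
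\item[(F4)] If $D$ is an M$^\natural$-convex set and $\vec q\in\conv D$, then some $\vec d\in D$ satisfies $\lfloor\vec q\rfloor\le\vec d\le\lceil\vec q\rceil$.
\end{itemize}

\paragraph{Marginal costs.}
Fix $\vec c$, and let $\vec z\in\Z^m_{\ge0}$ be the load of all players but one. If that player uses the set $S$, then its \emph{price} for a further resource $r\notin S$ is
\[
h_r(S,\vec z)=\sum_{u\in S\cup\{r\}}c_u(\vec z+\vec 1_S+\vec 1_r)-\sum_{u\in S}c_u(\vec z+\vec 1_S).
\]
When another player joins a resource $t$, this price changes by
\[
a^S_{r,t}(\vec z)=h_r(S,\vec z+\vec 1_t)-h_r(S,\vec z).
\]
We abbreviate $g_r(\vec z)=h_r(\emptyset,\vec z)=c_r(\vec z+\vec 1_r)$, $a_{r,t}=a^\emptyset_{r,t}$, and $\sigma_{r,s}=a_{r,s}+a_{s,r}$. The matrix $\vec a(\vec z)=(a_{r,t}(\vec z))_{r,t}$ is the \emph{discrete Jacobian}. Since differences commute, all $r,t,u$ satisfy
\begin{equation}\label{eq:commute}
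a_{r,t}(\vec z+\vec 1_u)-a_{r,t}(\vec z)=a_{r,u}(\vec z+\vec 1_t)-a_{r,u}(\vec z).
\end{equation}
For $u\ne r$, we have $h_r(\{u\},\vec z)=g_r(\vec z+\vec 1_u)+a_{u,r}(\vec z)=g_r(\vec z)+\sigma_{r,u}(\vec z)$, and hence
\begin{equation}\label{eq:hold}
a^{\{u\}}_{r,t}(\vec z)=a_{r,t}(\vec z+\vec 1_u)+a_{u,r}(\vec z+\vec 1_t)-a_{u,r}(\vec z).
\end{equation}
If the discrete Jacobian is symmetric everywhere, then \eqref{eq:commute} turns this into
\begin{equation}\label{eq:holdsym}
a^{\{u\}}_{r,t}(\vec z)=2a_{r,t}(\vec z+\vec 1_u)-a_{r,t}(\vec z).
\end{equation}

\section{Restricted games with unweighted players}\label{sec:unweighted}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $2\le k\le\infty$, let $\F$ be a $k$-domain, and let $\C$ be admissible. Then $\C$ is $\F$-consistent for unweighted games if and only if at least one of the following statements holds:
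\begin{enumerate}
\item $\C\subseteq\Clin$.
\item $\C\subseteq\Cblk_k$, and every member of $\F$ is a generalized matroid.
\end{enumerate}
In particular, $\Clin$ and $\Cblk_k$ are the only maximal admissible sets that are consistent for unweighted games on matroids of rank at most $k$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}: 1.\ or 2.\ $\Rightarrow$ Consistency of $\C$}

Harks et al.~\cite{HKM21} show that every unweighted game with costs of the form~\eqref{eq:lin} has an exact potential, and hence an equilibrium. It remains to treat statement~2. The constants $b_r$ may differ within a block, so we give a direct proof instead of a reduction to~\cite{HKP18}.

\begin{lemma}\label{lem:exist}
Let $\vec c\in\Cblk_k$, and let every $X_i$ be a generalized matroid whose strategies have at most $k$ resources. Then the game has an equilibrium.
\end{lemma}

\begin{proof}
For $j\le\min\{k,|B|\}$, let $\tilde\mu_B(j,\cdot):\R_{\ge0}\to\R$ be the piecewise linear interpolation of $\ell\mapsto\mu_B(j,\max\{j,\ell\})$, $\ell\in\Z_{\ge0}$. It is non-decreasing by regularity. It is also non-decreasing in $j$, since for $\ell'=\max\{j+1,\ell\}$ we have
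\[
\mu_B(j+1,\ell')=\mu_B(j,\ell')+f_B(\ell')-f_B(\ell'-1)\ge\mu_B(j,\max\{j,\ell\}).
\]
For $\vec p\in\R^\B_{\ge0}$ and a strategy $\vec y$, define the auxiliary cost
\[
\tilde\pi(\vec y,\vec p)=\vec b^\top\vec y+\sum_{B\in\B}\sum_{j=1}^{y(B)}\tilde\mu_B(j,p_B).
\]
Let $D_i(\vec p)$ consist of the vectors $(y(B))_{B\in\B}$ for which $\vec y$ minimizes $\tilde\pi(\cdot,\vec p)$ over $X_i$, and let $D(\vec p)=\sum_iD_i(\vec p)$. The double sum is separable convex in the numbers $y(B)$. Thus (F1)--(F3) show that $D(\vec p)$ is M$^\natural$-convex.

On $[0,nm+1]^\B\times[0,nm]^\B$, consider the correspondence
\[
(\vec p,\vec q)\mapsto\prod_{B\in\B}\bigl[\lceil q_B\rceil,\lfloor q_B\rfloor+1\bigr]\times\conv D(\vec p).
\]
Its values are non-empty, convex, and compact. Its graph is closed, because the value at any point contains the values at all sufficiently close points. By Kakutani's theorem, it has a fixed point $(\vec p,\vec q)$. By (F4), there are minimizers $\vec x_i\in X_i$ of $\tilde\pi(\cdot,\vec p)$ whose load vector $\vec x$ satisfies $\lfloor q_B\rfloor\le x(B)\le\lceil q_B\rceil$. Hence
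\begin{equation}\label{eq:sandwich}
x(B)\le p_B\le x(B)+1\qquad\text{for all }B\in\B.
\end{equation}

Fix a player $i$ and put $\vec z=\vec x-\vec x_i$. By telescoping,
\[
\pi_i(\vec y,x_{-i})-\tilde\pi(\vec y,\vec p)=\sum_{B\in\B}\sum_{j=1}^{y(B)}\Bigl(\tilde\mu_B\bigl(j,z(B)+j\bigr)-\tilde\mu_B(j,p_B)\Bigr).
\]
By~\eqref{eq:sandwich}, a summand is non-positive if $j\le x_i(B)$ and non-negative if $j>x_i(B)$. So $\vec x_i$ minimizes this difference over $X_i$. It also minimizes $\tilde\pi(\cdot,\vec p)$, and is therefore a best response.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Consistency of $\C$ $\Rightarrow$ 1.\ or 2.}

Throughout this subsection, $\C$ is admissible. We assemble games from disjoint rescaled copies of members of $\C$, so their cost functions belong to $\C$. \emph{Dummy players}, whose only strategy is a single resource, create any desired background load on a copy. A \emph{constant resource} is a resource that is available to one player and lies in an otherwise unused copy. By rescaling, we can give it any cost.

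A \emph{link} is a copy of some $\vec c\in\C$ with a background load $\vec z$ and two roles. The \emph{receiver} always uses a set $S$ and may also use a resource $r\notin S$. The \emph{sender} always uses a set $T$ and may also use a resource $s\notin T$. We call $r$ and $s$ their \emph{optional} resources. The numbers
\[
\alpha=a^S_{r,s}(\vec z+\vec 1_T)\qquad\text{and}\qquad\beta=a^T_{s,r}(\vec z+\vec 1_S)
\]
are the effect of the sender on the receiver's price and the effect of the receiver on the sender's price. We always require $|S|+|T|\le1$. A link is \emph{plain} if $S=T=\emptyset$, and \emph{split} if $r\ne s$. \emph{Reversing} a link exchanges the two roles, and thus $\alpha$ and $\beta$.

\begin{lemma}\label{lem:pennies}
If some link has $\alpha\beta<0$, then $\C$ is not $\Par_2$-consistent. If the link is plain, then $\C$ is not $\Par_1$-consistent.
\end{lemma}

\begin{proof}
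Let each of the two players choose between its optional resource and a constant resource whose cost is the mean of its two possible prices. One player strictly prefers its optional resource if the other player uses its own, and strictly prefers the constant resource otherwise. The other player has the opposite preferences. So there is no equilibrium.
\end{proof}

An \emph{amplifier} is a split link with $|\alpha|>|\beta|$.

\begin{lemma}\label{lem:amplifier}
If $\C$ is $\Par_2$-consistent and $\C\not\subseteq\Clin$, then there is an amplifier.
\end{lemma}

\begin{proof}
Let $\vec c\in\C\setminus\Clin$, and suppose that $\alpha=\beta$ for all split links on $\vec c$. The plain links show that the discrete Jacobian is symmetric. The links with $S=\{u\}$ and $T=\emptyset$ give $a^{\{u\}}_{r,s}(\vec z)=a_{s,r}(\vec z+\vec 1_u)$. By~\eqref{eq:hold}, this means that
\[
a_{u,r}(\vec z+\vec 1_s)=a_{u,r}(\vec z)\qquad\text{whenever }u\ne r\text{ and }s\ne r.
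\]
Exchanging $u$ and $r$ and using symmetry gives the same identity for $s=r$. Thus the off-diagonal entries of the discrete Jacobian are constant, and $g_r(\vec z)=g_r(z_r\vec 1_r)+\sum_{s\ne r}a_{r,s}z_s$. This contradicts $\vec c\notin\Clin$.

So some split link has $\alpha\ne\beta$. Lemma~\ref{lem:pennies} gives $\alpha\beta\ge0$, and hence $|\alpha|\ne|\beta|$. Either this link or its reversal is an amplifier.
\end{proof}

We next formalize what we mean by a complementarity: making one resource more expensive removes the demand for another.

\begin{definition}
An \emph{inverter} is a game with costs from $\C$ and two distinguished constant resources $\ein$ and $\eout$, whose costs $p$ and $q$ are parameters, with the following property. There are $p_0<p_1$ and $q_0<q_1$ such that, for all $q\in[q_0,q_1]$, the resource $\eout$ is used in every equilibrium if $p=p_0$, and in no equilibrium if $p=p_1$.
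\end{definition}

The resources $\ein$ and $\eout$ may be available to the same player. We will feed the output of an inverter back to its input. A \emph{chain} is a sequence of links $L_0,\dots,L_J$ with $J\ge1$, whose data we index accordingly, such that $L_0$ and $L_J$ are plain and, for every $j\in[J]$, we have $|S_{j-1}|+|T_j|\le1$ and at least one of $L_{j-1}$ and $L_j$ is split.

\begin{lemma}\label{lem:feedback}
Suppose that an inverter and a chain satisfy
\begin{equation}\label{eq:gain}
(q_1-q_0)\prod_{j=0}^J\alpha_j>(p_1-p_0)\prod_{j=0}^J|\beta_j|.
\end{equation}
Then some game with costs from $\C$ has no equilibrium. Its strategy sets are those of the inverter, up to renaming, and members of $\Par_2$. If all links are plain, then $\Par_2$ can be replaced by $\Par_1$.
\end{lemma}

\begin{proof}
By~\eqref{eq:gain}, the product of the $\alpha_j$ is positive. We multiply the costs of $L_j$ by $\lambda_j>0$, where
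\[
\lambda_J=\frac{p_1-p_0}{|\alpha_J|}\qquad\text{and}\qquad\lambda_{j-1}=\frac{\lambda_j|\beta_j|+\varepsilon}{|\alpha_{j-1}|}\quad\text{for }j\in[J].
\]
For small $\varepsilon>0$, inequality~\eqref{eq:gain} gives $\lambda_0|\beta_0|<q_1-q_0$.

In the strategy sets of the inverter, we replace $\eout$ by $s_0$ and $\ein$ by $r_J$. The players concerned become the sender of $L_0$ and the receiver of $L_J$. We add constants to these two resources so that both possible prices of $s_0$ lie in $[q_0,q_1]$ and the two possible prices of $r_J$ are $p_0$ and $p_1$.

For each $j\in[J]$, we add a \emph{relay} player who is the receiver of $L_{j-1}$ and the sender of $L_j$. It uses $S_{j-1}\cup T_j$ and exactly one of $r_{j-1}$ and $s_j$. Its strategy set lies in $\Par_2$, and in $\Par_1$ if the links are plain. Let $\xi_j,\eta_j\in\{0,1\}$ indicate whether the sender and the receiver of $L_j$, respectively, use their optional resources. One of $r_{j-1}$ and $s_j$ lies in a split link, so adding a constant to its cost changes the price of no other role. We choose this constant so that, for relay $j$, the cost of choosing $r_{j-1}$ minus the cost of choosing $s_j$ equals
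\[
\lambda_{j-1}\alpha_{j-1}\bigl(\xi_{j-1}-\tfrac12\bigr)-\lambda_j\beta_j\bigl(\eta_j-\tfrac12\bigr).
\]

Suppose that the resulting game has an equilibrium. The first term above has larger absolute value than the second. Hence $\xi_j-\frac12$ has the same sign as $\alpha_{j-1}(\xi_{j-1}-\frac12)$ for all $j\in[J]$. Since $\prod_j\alpha_j>0$, the number $\alpha_J(\xi_J-\frac12)$ has the same sign as $\xi_0-\frac12$. So the price of $\ein$ is $p_1$ if $\eout$ is used, and $p_0$ otherwise. With the relays fixed, the players of the inverter are in an equilibrium of the inverter for this price and some $q\in[q_0,q_1]$. Both cases contradict the definition of an inverter.
\end{proof}

\begin{lemma}\label{lem:noinverter}
Let $\F\supseteq\Par_2$ be a domain. If $\C$ is $\F$-consistent and $\C\not\subseteq\Clin$, then there is no inverter with strategy sets in $\F$.
\end{lemma}

\begin{proof}
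Lemma~\ref{lem:amplifier} gives an amplifier $L$. There is also a plain link $K$ with $\alpha\ne0$, since otherwise all costs are constant. Consider the chain consisting of a copy of $K$, then $2\nu$ copies of $L$, and another copy of $K$. For any inverter, it satisfies~\eqref{eq:gain} when $\nu$ is large. The claim follows from Lemma~\ref{lem:feedback}.
\end{proof}

It remains to show that the absence of inverters implies statement~2. We begin with the strategy sets.

\begin{lemma}\label{lem:nonmatroid}
If $X$ is not a generalized matroid, then there is an inverter with a single player whose strategy set is $X$, up to renaming.
\end{lemma}

\begin{proof}
The endpoints of some edge of $\conv X$ differ by a vector that has two non-zero entries of the same sign. So there are adjacent vertices $Y,Y'\in X$ and distinct resources $\ein,\eout\in Y\setminus Y'$. Make all resources constant. Since an edge is a face, we can choose their costs so that $Y$ and $Y'$ have the same total cost and every other strategy costs at least $4$ more. Let $\bar p$ and $\bar q$ be the resulting costs of $\ein$ and $\eout$. For all $q\in[\bar q-1,\bar q+1]$, the unique best strategy is $Y$ if $p=\bar p-2$, and $Y'$ if $p=\bar p+2$.
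\end{proof}

Three further inverters constrain the cost functions.

\begin{lemma}\label{lem:inequalities}
Let $k\ge2$, and suppose that there is no inverter with strategy sets in $\Par_k$. Then the following holds for all $\vec c\in\C$, all $\vec z\in\Z^m_{\ge0}$, and all resources $r,s,t$.
\begin{itemize}
\item[(a)] If $r\notin S$ and $|S|<k$, then $a^S_{r,t}(\vec z)\ge0$.
\item[(b)] If $r\ne s$, then $a_{s,t}(\vec z)\ge\min\{\sigma_{r,s}(\vec z),a_{r,t}(\vec z)\}$.
\item[(c)] If $r\ne s$, $|U|\le1$, $t\notin U$, and $a_{s,t}(\vec z+\vec 1_U)<\sigma_{r,s}(\vec z+\vec 1_U)$, then $a^U_{t,r}(\vec z)\ge a^U_{t,s}(\vec z)$.
\end{itemize}
\end{lemma}

\begin{proof}
From a violation of each statement we build an inverter. It has one copy of $\vec c$ with background load $\vec z$ and two players besides the dummies. One part of player~1 contains $\ein$. We take $p_0$ so small that player~1 uses $\ein$ in every best response, and $p_1$ so large that it never does. We let $[q_0,q_1]$ lie strictly between two bounds given below.

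(a) Player~1 chooses between $t$ and $\ein$. Player~2 uses $S$ and chooses between $r$ and $\eout$. Let
\[
h_r(S,\vec z+\vec 1_t)<q<h_r(S,\vec z).
\]
Then player~2 uses $\eout$ for $p=p_0$ and $r$ for $p=p_1$.

(b) All quantities are evaluated at $\vec z$. Let $\theta=\min\{\sigma_{r,s},a_{r,t}\}>a_{s,t}$. Player~1 chooses between $t$ and $\ein$. Player~2 has the parts $\{r,o\}$ and $\{s,\eout\}$, where $o$ is a constant resource of cost $g_r+\theta$. Let $g_s+a_{s,t}<q<g_s+\theta$.

For $p=p_0$, both strategies of player~2 that contain $s$ cost at least $g_r+g_s+\theta$. This exceeds the cost $g_r+q$ of $\{r,\eout\}$, so $\eout$ is used. For $p=p_1$, both strategies that contain $\eout$ cost at least $g_r+\theta+q$. This exceeds the cost $g_r+\theta+g_s+a_{s,t}$ of $\{o,s\}$, so $\eout$ is not used.

(c) Let $\vec z'=\vec z+\vec 1_U$. Player~1 has the parts $\{r,\ein\}$ and $\{s,o\}$, where $o$ is a constant resource of cost $\gamma$. Player~2 uses $U$ and chooses between $t$ and $\eout$. Let
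\[
g_s(\vec z')+a_{s,t}(\vec z')<\gamma<g_s(\vec z')+\sigma_{r,s}(\vec z')
\quad\text{and}\quad
h_t(U,\vec z+\vec 1_r)<q<h_t(U,\vec z+\vec 1_s).
\]
Consider an equilibrium for $p=p_0$, so that player~1 does not use $r$. If player~2 used $t$, then player~1 would use $s$, by the lower bound on $\gamma$. Player~2 would then prefer $\eout$. Hence $\eout$ is used.

Now consider an equilibrium for $p=p_1$, so that player~1 uses $r$. If player~2 used $\eout$, then player~1 would use $o$, by the upper bound on $\gamma$. Player~2 would then prefer $t$. Hence $\eout$ is not used.
\end{proof}

These inequalities first give a block structure at each single load vector.

\begin{lemma}\label{lem:local}
Let $\vec c$ satisfy (a)--(c) of Lemma~\ref{lem:inequalities} for some $k\ge2$. Then $\vec a(\vec z)$ is non-negative and symmetric for every $\vec z$, and each entry in row $r$ equals $0$ or $a_{r,r}(\vec z)$. If $a_{r,s}(\vec z)>0$, then rows $r$ and $s$ coincide.
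\end{lemma}

\begin{proof}
We omit the argument $\vec z$. Non-negativity follows from (a). Let $r\ne s$ and $a_{r,s}>0$, so that $a_{s,r}<\sigma_{r,s}$. Statement~(c) with $U=\emptyset$ and $t=r$ gives $a_{r,r}\ge a_{r,s}$. Statement~(b) with $t=r$ gives $a_{s,r}\ge a_{r,r}$. In particular $a_{s,r}>0$, so we may exchange $r$ and $s$. We obtain
\[
a_{s,r}\ge a_{r,r}\ge a_{r,s}\ge a_{s,s}\ge a_{s,r}.
\]
All four numbers are equal, which proves the first sentence. If also $a_{r,t}>0$, then (b) gives $a_{s,t}>0$, and thus $a_{s,t}=a_{s,s}=a_{r,r}=a_{r,t}$. The same holds with $r$ and $s$ exchanged, so the two rows coincide.
\end{proof}

The next lemma shows that the blocks cannot vary with the load.

\begin{lemma}\label{lem:global}
Let $\vec c$ satisfy (a)--(c) of Lemma~\ref{lem:inequalities} for some $k\ge2$. If $r\ne s$ and $a_{r,s}$ is not identically zero, then rows $r$ and $s$ of $\vec a(\vec z)$ coincide for every $\vec z$.
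\end{lemma}

\begin{proof}
Let $W=\{\vec z:a_{r,s}(\vec z)>0\}$, which is non-empty. By Lemma~\ref{lem:local}, it suffices to show that $a_{r,r}$ and $a_{s,s}$ vanish outside $W$. Statement~(a) with $S=\{u\}$ and equation~\eqref{eq:holdsym} give, for all resources $v,t,u$,
\begin{equation}\label{eq:persist}
a_{v,t}(\vec z)>0\text{ and }u\ne v\quad\Longrightarrow\quad a_{v,t}(\vec z+\vec 1_u)>0.
\end{equation}
Applying this to $a_{r,s}$ and to $a_{s,r}$ shows that $W$ is closed upwards.

We claim that
\begin{equation}\label{eq:boundary}
\vec z\notin W\text{ and }\vec z+\vec 1_u\in W\quad\Longrightarrow\quad a_{r,r}(\vec z)=a_{s,s}(\vec z)=0.
\end{equation}
At $\vec z+\vec 1_u$, rows $r$ and $s$ coincide, and their entries are at most $a_{r,s}<\sigma_{r,s}$. So (c) applies with $U=\{u\}$ and either order of $r$ and $s$. It gives $a^{\{u\}}_{t,r}(\vec z)=a^{\{u\}}_{t,s}(\vec z)$ for all $t\ne u$. By~\eqref{eq:holdsym}, we get $a_{t,r}(\vec z)=a_{t,s}(\vec z)$ for all $t\ne u$. Since $a_{r,s}(\vec z)=0$, it follows that $a_{r,r}(\vec z)=0$ if $u\ne r$, and $a_{s,s}(\vec z)=0$ if $u\ne s$. This proves~\eqref{eq:boundary} for $u\notin\{r,s\}$.

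If $u=r$, then $a_{s,s}(\vec z)=a_{s,r}(\vec z)=0$, and \eqref{eq:commute} yields
\[
a_{s,r}(\vec z+\vec 1_s)=a_{s,s}(\vec z+\vec 1_r)>0.
\]
Thus $\vec z+\vec 1_s\in W$, and the preceding paragraph with $u=s$ gives $a_{r,r}(\vec z)=0$. The case $u=s$ is symmetric, so \eqref{eq:boundary} holds.

We have just seen that $\vec z+\vec 1_r\in W$ implies $\vec z+\vec 1_s\in W$ when $\vec z\notin W$. When $\vec z\in W$, this follows from upward closure. Moving load from $r$ to $s$ one unit at a time, we therefore find $\vec y\in W$ with $y_r=0$.

Suppose now that $\vec z\notin W$ and $a_{r,r}(\vec z)>0$. Walk from $\vec z$ to $\vec z+\vec y\in W$ by unit increments. No increment is in direction $r$, so $a_{r,r}$ stays positive by~\eqref{eq:persist}. The last point of the walk outside $W$ contradicts~\eqref{eq:boundary}. The argument for $a_{s,s}$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:blocks}
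Let $k\ge2$. If there is no inverter with strategy sets in $\Par_k$, then $\C\subseteq\Cblk_k$.
\end{lemma}

\begin{proof}
Let $\vec c\in\C$. Lemmas~\ref{lem:inequalities}--\ref{lem:global} apply to it. Write $r\sim s$ if $r=s$ or $a_{r,s}$ is not identically zero. This relation is symmetric by Lemma~\ref{lem:local}. It is transitive, since for distinct $r\sim s\sim t$ Lemma~\ref{lem:global} gives $a_{r,t}=a_{s,t}$. Let $\B$ be the set of its classes, and let $r\in B\in\B$.

The function $g_r$ does not depend on coordinates outside $B$. For $s,t\in B$, Lemma~\ref{lem:global} and symmetry give $a_{r,s}=a_{r,t}$, that is, $g_r(\vec z+\vec 1_s)=g_r(\vec z+\vec 1_t)$ for all $\vec z$. Hence $g_r(\vec z)$ depends only on $z(B)$. Lemma~\ref{lem:global} also shows that $g_r-g_s$ is constant for $s\in B$. As $c_r(\vec x)=g_r(\vec x-\vec 1_r)$, we obtain $c_r(\vec x)=f_B(x(B))+b_r$ for suitable $f_B$ and $\vec b$.

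Finally, let $j\le\min\{k,|B|\}$ and $\ell\ge j$. Choose $S\subseteq B\setminus\{r\}$ with $|S|=j-1$. Then $h_r(S,(\ell-j)\vec 1_r)=\mu_B(j,\ell)+b_r$. This is non-decreasing in $\ell$ by Lemma~\ref{lem:inequalities}(a) with $t=r$.
\end{proof}

We can now complete the proof of Theorem~\ref{thm:main}. Let $\C$ be $\F$-consistent with $\C\not\subseteq\Clin$. By Lemma~\ref{lem:noinverter}, there is no inverter with strategy sets in $\F$. Lemma~\ref{lem:nonmatroid} shows that all members of $\F$ are generalized matroids, and Lemma~\ref{lem:blocks} shows that $\C\subseteq\Cblk_k$. \qed

\medskip
Closure under composition alone does not suffice for this conclusion.

\begin{example}[Separated cost levels]\label{ex:rescaling}
Let $\vec c$ have two resources, both of cost $1-2^{-(x_1+x_2)}$, and let $\vec c'$ have one resource of cost $2+2^{-x}$. For $\vec c$, we have $\mu(1,\ell)=1-2^{-\ell}$ and $\mu(2,\ell)=1$. Thus $\vec c\in\Cblk_\infty\setminus\Clin$, whereas $\vec c'\in\Clin\setminus\Cblk_\infty$. Still, every matroid game on a composition of copies of $\vec c$ and $\vec c'$ has an equilibrium.

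To see this, let $E$ be the set of resources in the copies of $\vec c$. Adding a resource of $E$ costs a player at most $1$, and dropping any other resource saves more than $2$. By basis exchange, every best response of a player with matroid $M$ is the union of a basis of the restriction $M|E$ and a basis of the contraction $M/E$. On these strategies the game splits into two independent games. They have equilibria by Lemma~\ref{lem:exist} and by Rosenthal's theorem, and these combine to an equilibrium of the original game.
\end{example}

\section{Restricted games with weighted players}

In a weighted game, player $i$ has a weight $w_i>0$ and puts load $w_i$ on each resource that it uses. Cost functions are defined on $\R^m_{\ge0}$. We divide each private cost by the weight of the player, which does not change the equilibria. A player using $S$ then pays $\sum_{r\in S}c_r(\vec x)$. A cost function is \emph{non-separable} if some $c_r$ depends on a coordinate $x_s$ with $s\ne r$.

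\begin{theorem}\label{thm:weighted}
Let $\F\supseteq\Par_2$ be a domain, and let $\C$ be an admissible set of continuous cost functions that contains a non-separable function. Then $\C$ is $\F$-consistent for weighted games if and only if every $\vec c\in\C$ has the form $\vec c(\vec x)=\vec A\vec x+\vec b$ with a symmetric matrix $\vec A$.
\end{theorem}

Every weighted game with costs of this form has an equilibrium~\cite{HKM21}. So only necessity needs a proof.

\subsection{Proof of Theorem~\ref{thm:weighted}: Consistency of $\C$ $\Rightarrow$ Symmetric affine costs}

Let $\C$ be as in the theorem and $\Par_2$-consistent for weighted games. Dummy players can now create any background load $\vec z\in\R^m_{\ge0}$. A link also specifies the weights $v$ of the receiver and $w$ of the sender, and $\alpha$ and $\beta$ again denote their effects on each other's prices. For a plain link,
\[
\alpha=c_r(\vec z+v\vec 1_r+w\vec 1_s)-c_r(\vec z+v\vec 1_r),\qquad
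\beta=c_s(\vec z+v\vec 1_r+w\vec 1_s)-c_s(\vec z+w\vec 1_s).
\]
The proofs of Lemmas~\ref{lem:pennies} and~\ref{lem:feedback} use only these price effects. They remain valid provided that all roles given to the same player have the same weight. We require this of chains from now on.

For $w>0$, let $\C^w$ consist of the functions $\vec x\mapsto\vec c(\vec z+w\vec x)$ on the integer lattice, where $\vec c\in\C$ and $\vec z\ge\vec 0$. This set is admissible. An unweighted game with costs from $\C^w$ is a weighted game with costs from $\C$ in which all players, apart from additional dummies, have weight $w$. So $\C^w$ is $\Par_2$-consistent for unweighted games.

A \emph{converter} is a plain split link with $\alpha\ne0$. By non-separability and continuity, there are $\vec c\in\C$, $r\ne s$, and $\vec y$ with $y_r>0$ such that $\ell\mapsto c_r(\vec y+\ell\vec 1_s)$ is not constant on $\R_{\ge0}$. Being continuous, this function does not have arbitrarily small periods. Choose $w_0\in(0,y_r]$ such that it has no period in $(0,w_0]$, and call the weights in this interval \emph{small}. Then there is a converter for every pair of small weights $v,w$, with background load $\vec y+\ell\vec 1_s-v\vec 1_r$ for a suitable $\ell$.

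In contrast to the unweighted case, an inverter always exists.

\begin{lemma}\label{lem:winverter}
There is an inverter with strategy sets in $\Par_2$ in which the players with access to $\ein$ and $\eout$ have small weights $w_{\mathrm{in}}$ and $w_{\mathrm{out}}$. It can be chosen so that $w_{\mathrm{in}}=w_{\mathrm{out}}$, unless all converters have $\alpha>0$.
\end{lemma}

\begin{proof}
If $\C^w$ admits an inverter with strategy sets in $\Par_2$ for some small $w$, we are done. Otherwise, Lemmas~\ref{lem:inequalities} and~\ref{lem:local} apply to $\C^w$ for all small $w$. Thus $c_r(\vec y+w\vec 1_t)\ge c_r(\vec y)$ whenever $w$ is small and $w\le y_r$. Subdividing increments shows that every $c_r$ is non-decreasing in all coordinates on $\{\vec y:y_r>0\}$. Hence all converters have $\alpha>0$.

A converter with both weights equal to $w_0$ gives a positive entry $a_{r,s}$ for a member of $\C^{w_0}$. By Lemma~\ref{lem:local}, the entry $a_{r,r}$ is positive too. So there are $\vec c\in\C$ and $\vec y$ with $y_r=0$ such that $f(\ell)=c_r(\vec y+\ell\vec 1_r)$ is non-decreasing and not constant on $(0,\infty)$. By subdividing a compact interval on which $f$ is not constant, we find $\delta\in(0,w_0/2]$ and $\ell\ge2\delta$ with $f(\ell)<f(\ell+\delta)$. By continuity, some $\varepsilon\in(0,\delta)$ satisfies
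\[
f(\ell)<f(\ell+\varepsilon)<f(\ell+\delta).
\]
Take the background load $\vec y+(\ell-2\delta)\vec 1_r$ and three players with the small weights
\[
w_1=\tfrac12(3\delta-\varepsilon),\qquad w_2=\tfrac12(3\delta+\varepsilon),\qquad w_3=\tfrac12(\delta+\varepsilon).
\]
The pairs of players $\{1,3\}$, $\{2,3\}$, and $\{1,2\}$ bring the load of $r$ to $\ell$, $\ell+\varepsilon$, and $\ell+\delta$, respectively. Each player chooses between $r$ and one alternative. The alternatives are $\ein$ for player~1, a constant resource of cost $\gamma$ for player~2, and $\eout$ for player~3. Let
\[
f(\ell)<q_0<q_1<f(\ell+\varepsilon)<\gamma<f(\ell+\delta).
\]
If $p$ is low enough, then player~1 avoids $r$, so player~2 uses $r$ and player~3 uses $\eout$. If $p$ is high enough, then player~1 uses $r$, so player~2 avoids $r$ and player~3 uses $r$.
\end{proof}

A \emph{loop} is either a single split link, or a pair of plain links, at least one of them split, in which the first receiver and the second sender have the same weight. In both cases, the first sender and the last receiver must have the same small weight.

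\begin{lemma}\label{lem:loop}
Every loop satisfies $\prod_j|\alpha_j|=\prod_j|\beta_j|$.
\end{lemma}

\begin{proof}
Suppose not. After reversing the links and their order if necessary, we have $\prod_j|\alpha_j|>\prod_j|\beta_j|$. Let $w$ be the weight of the first sender, and take the inverter of Lemma~\ref{lem:winverter}. Form a chain from a converter with sender weight $w_{\mathrm{out}}$ and receiver weight $w$, then $2\nu$ copies of the loop, and then a converter with sender weight $w$ and receiver weight $w_{\mathrm{in}}$. If $w_{\mathrm{in}}=w_{\mathrm{out}}$, use two copies of this chain in succession. Otherwise both converters have $\alpha>0$. In either case the product of all $\alpha$ is positive, and \eqref{eq:gain} holds for large $\nu$. Lemma~\ref{lem:feedback} then contradicts consistency.
\end{proof}

The next lemma completes the proof of Theorem~\ref{thm:weighted}.

\begin{lemma}
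Every $\vec c\in\C$ is affine with a symmetric matrix.
\end{lemma}

\begin{proof}
For small $w$, an amplifier for $\C^w$ would be a loop violating Lemma~\ref{lem:loop}. So $\C^w\subseteq\Clin$ by Lemma~\ref{lem:amplifier}. Let $\vec c\in\C$ and $f_r(\ell)=c_r(\ell\vec 1_r)$. For every small $w=2^{-j}$, there is a symmetric matrix $\vec A$ with zero diagonal such that
\[
c_r(\vec x)=f_r(x_r)+(\vec A\vec x)_r
\]
for all $r$ and all $\vec x\in w\Z^m_{\ge0}$ with $x_r>0$. These grids are nested, so $\vec A$ does not depend on $j$. By continuity, the identity holds on all of $\R^m_{\ge0}$.

It remains to show that $f=f_r$ is affine. If it is not, then by continuity there are a small $w$ and $\ell\ge0$ with
\[
f(\ell+3w)-2f(\ell+2w)+f(\ell+w)\ne0.
\]
Consider the plain link with background load $\ell\vec 1_r$, optional resource $r$ for both roles, sender weight $w$, and receiver weight $2w$. It has
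\[
\alpha=f(\ell+3w)-f(\ell+2w)\qquad\text{and}\qquad\beta=f(\ell+3w)-f(\ell+w).
\]
Thus $2\alpha\ne\beta$. Since $\alpha\beta\ge0$ by Lemma~\ref{lem:pennies}, we get $2|\alpha|\ne|\beta|$.

The matrix of a non-separable member of $\C$ has an off-diagonal entry $\gamma\ne0$. This gives a converter with sender weight $2w$, receiver weight $w$, and effects $\alpha'=2\gamma w$ and $\beta'=\gamma w$. The two links form a loop with $|\alpha\alpha'|\ne|\beta\beta'|$, contradicting Lemma~\ref{lem:loop}.
\end{proof}

\section{Games with singleton strategies}

We return to unweighted players and let every strategy consist of one resource. A cost function is \emph{non-decreasing} if its discrete Jacobian is non-negative everywhere. Harks et al.~\cite{HKM21} derive the symmetry of the discrete Jacobian from games with two resources per strategy. Under the following hypotheses, singleton games already force it, and they force nothing more.

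\begin{theorem}\label{thm:singleton}
Let $\C$ be admissible, and suppose that some member of $\C$ is not non-decreasing. Then $\C$ is consistent for unweighted singleton games if and only if the discrete Jacobian of every $\vec c\in\C$ is symmetric at every load vector.
\end{theorem}

\begin{proof}
Suppose that the discrete Jacobian of $\vec c$ is symmetric. Along a monotone lattice path from $\vec 0$ to $\vec x$, add $g_r(\vec z)$ for each step from $\vec z$ to $\vec z+\vec 1_r$. By symmetry, exchanging two consecutive steps does not change the sum, so it is a function $P(\vec x)$ of the endpoint. A player who uses $r$ while the others create load $\vec z$ pays $P(\vec z+\vec 1_r)-P(\vec z)$. Hence any strategy profile whose load vector minimizes $P$ is an equilibrium.

Conversely, let $\C$ be consistent for singleton games, and suppose that some discrete Jacobian is not symmetric. Then there is a plain split link with $\alpha\ne\beta$. By Lemma~\ref{lem:pennies}, this link or its reversal is an amplifier. By assumption, some member of $\C$ has an entry $a_{r,t}(\vec z)<0$. The construction in the proof of Lemma~\ref{lem:inequalities}(a) with $S=\emptyset$ then gives an inverter with singleton strategies. A chain of $2\nu$ copies of the plain amplifier satisfies~\eqref{eq:gain} for large $\nu$. Lemma~\ref{lem:feedback} yields a singleton game without an equilibrium, a contradiction.
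\end{proof}

Theorem~\ref{thm:singleton} applies to every admissible set that contains all separable cost functions. It also shows that Theorem~\ref{thm:main} does not extend to $k=1$. The admissible set generated by $c_1(\vec x)=c_2(\vec x)=-(x_1+x_2)^2$ is consistent for singleton games, but it is contained in neither $\Clin$ nor $\Cblk_1$.

\begin{thebibliography}{99}

\bibitem{ARV09} H.~Ackermann, H.~R\"oglin, and B.~V\"ocking. Pure Nash equilibria in player-specific and weighted congestion games. \emph{Theoret. Comput. Sci.}, 410:1552--1563, 2009.

\bibitem{Daf71} S.~Dafermos. An extended traffic assignment model with applications to two-way traffic. \emph{Transportation Sci.}, 5:366--389, 1971.

\bibitem{DKM01} V.~Danilov, G.~Koshevoy, and K.~Murota. Discrete convexity and equilibria in economies with indivisible goods and money. \emph{Math. Social Sci.}, 41:251--273, 2001.

\bibitem{FLS17} M.~Feldotto, L.~Leder, and A.~Skopalik. Congestion games with complementarities. arXiv:1701.07304, 2017.

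\bibitem{Fuj05} S.~Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, 2nd edition, 2005.

\bibitem{GS99} F.~Gul and E.~Stacchetti. Walrasian equilibrium with gross substitutes. \emph{J. Econom. Theory}, 87:95--124, 1999.

\bibitem{HK12} T.~Harks and M.~Klimm. On the existence of pure Nash equilibria in weighted congestion games. \emph{Math. Oper. Res.}, 37:419--436, 2012.

\bibitem{HKM21} T.~Harks, M.~Klimm, and J.~Matuschke. Pure Nash equilibria in resource graph games. \emph{J. Artificial Intelligence Res.}, 72:185--213, 2021. Preprint arXiv:2007.09017, 2020.

\bibitem{HKP18} T.~Harks, M.~Klimm, and B.~Peis. Sensitivity analysis for convex separable optimization over integral polymatroids. \emph{SIAM J. Optim.}, 28:2222--2245, 2018.

\bibitem{JCL17} A.~X. Jiang, H.~Chan, and K.~Leyton-Brown. Resource graph games: A compact representation for games with structured strategy spaces. In \emph{Proc. AAAI}, 2017.

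\bibitem{JLB11} A.~X. Jiang, K.~Leyton-Brown, and N.~Bhat. Action-graph games. \emph{Games Econom. Behav.}, 71:141--173, 2011.

\bibitem{LT03} K.~Leyton-Brown and M.~Tennenholtz. Local-effect games. In \emph{Proc. IJCAI}, 2003.

\bibitem{Mil96} I.~Milchtaich. Congestion games with player-specific payoff functions. \emph{Games Econom. Behav.}, 13:111--124, 1996.

\bibitem{MS96} D.~Monderer and L.~Shapley. Potential games. \emph{Games Econom. Behav.}, 14:124--143, 1996.

\bibitem{Mur03} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{Ros73} R.~Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{Internat. J. Game Theory}, 2:65--67, 1973.

\bibitem{Tak24} K.~Takazawa. Pure Nash equilibria in weighted congestion games with complementarities and beyond. arXiv:2401.03861, 2024.

\end{thebibliography}

\end{document}
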